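# How Many Cuts Does a Compromise Decision Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compromise decision for a convex stochastic program minimizes a proximal term plus the average of the cutting-plane models from $m$ independent replications, each using $n$ samples. We ask how reliable this decision can be when every replication reports only $k$ cuts. For Lipschitz convex programs in fixed dimension $p\ge2$, and for $m\ge\log n$, the best worst-case expected optimality gap has exact order $n^{-1/2}(m^{-1/2}+k^{-2/p})$. Thus order $m^{p/4}$ cuts per replication are necessary and sufficient to match the pooling of all $mn$ samples, and no number of replications compensates for a shortage of cuts. The rule that attains this rate deliberately lowers some of its cuts. We also show that ordinary supporting cuts can fail to improve on a single replication until their number is polynomial in $n$.

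## 1 Motivation

Large stochastic programs
$$\theta^*=\min_{x\in X} f(x),\qquad f(x)=\mathbb E[F(x,\tilde\xi)],\qquad X\subset\mathbb R^p,$$
are often solved several times on independent samples, and the runs must then be reconciled. Suppose that replication $i\in\{1,\dots,m\}$ forms the sample average approximation (SAA) $f_i$ of $f$ from $n$ samples. It returns a decision $\hat x_i$ and a cutting-plane model $g_i$ of $f_i$. The *compromise decision* $x^c$ of Sen and Liu [11] solves
$$\min_{x\in X}\ \Phi(x)=\frac1m\sum_{i=1}^m g_i(x)+\frac\rho2\|x-\bar x\|^2,\qquad \bar x=\frac1m\sum_{i=1}^m\hat x_i. \tag{1}$$

Diao and Sen [6] give a finite-sample theory for (1). They bound the expected distance to the $\epsilon$-optimal set by $O(n^{-\lambda})$ for $\lambda<1/2$, a bound that does not vanish as $m$ grows. At the other extreme, taking $g_i=f_i$ and $\rho=0$ gives the pooled SAA problem and an optimality gap of $O((mn)^{-1/2})$. But (1) is then as large as the problem that replication was meant to avoid. The value of the approach therefore depends on how small the models can be.

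Related guarantees in distributed learning assume smoothness and strong convexity. Zhang, Duchi and Wainwright [15] analyze the averaging of decisions. Sharifnassab, Salehkaleybar and Golestani [12] design short messages and a special decoder whose error vanishes as $m\to\infty$. Neither covers the nonsmooth costs of recourse problems or the aggregation (1).

Approximation theory supplies a sufficient model size. A Lipschitz convex function can be approximated uniformly within $O(k^{-2/p})$ by $k$ cuts [3, 5, 7], so order $(mn)^{p/4}$ cuts preserve the pooled accuracy. This budget could be wasteful for two reasons. Only near-optimal points matter, and the averaged model contains $mk$ cuts whose errors might cancel. We address the following questions.

1. How many cuts must each replication report for (1) to be as reliable as pooling?
2. Can additional replications take the place of cuts?
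3. Are the supporting cuts of a standard cutting-plane method the right ones to report?

Section 2 collects the tools. Section 3 gives an algorithm and its reliability, and Section 4 proves the matching lower bound. Section 5 treats supporting cuts.

### 1.1 Notations

We fix $p\ge2$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. We write $B(x,r)$ for a closed Euclidean ball and $\operatorname{osc}_S\varphi=\sup_S\varphi-\inf_S\varphi$. A bar denotes an average over replications. We set
$$\theta_i=\min_Xf_i,\qquad R_i=f_i-f,\qquad \delta_i=\operatorname{osc}_XR_i.$$
All selections are understood to be measurable.

**Definition 1 ($k$-cut rule).** A *cut* of $f_i$ is an affine function $\ell$ with $\ell\le f_i$ on $\mathbb R^p$. A *$k$-cut rule* specifies $\rho\ge0$ and one procedure for each replication. The procedure uses that replication's sample, and possibly private randomness, to produce $\hat x_i\in X$ and a maximum $g_i$ of at most $k$ cuts of $f_i$. The rule may depend on $X,F,n,m,k$, but not on the distribution of $\tilde\xi$.

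Subgradient cuts, inexact Benders cuts and convex combinations of cuts all qualify. We measure reliability by the optimality gap $G=f(x^c)-\theta^*$. Our bounds hold however ties in (1) are broken. The best achievable guarantee is
$$\mathcal G(n,m,k)=\sup_{X,F}\ \inf_{k\text{-cut rules}}\ \sup_{\text{distributions}}\ \mathbb E[G],$$
where the suprema range over programs satisfying Assumption 2.1 below.

### 1.2 Contributions

**Theorem 1.1.** *For all positive integers $n,m,k$,*
$$\frac c{\sqrt n}\Big(\frac1{\sqrt m}+k^{-2/p}\Big)\le\mathcal G(n,m,k)\le\frac C{\sqrt n}\Big(\frac1{\sqrt m}+k^{-2/p}\Big(1+\sqrt{\tfrac{\log n}m}\Big)\Big).$$
*The two sides have the same order whenever $m\ge\log n$ or $k\ge(\log n)^{p/4}$.*

The theorem follows from Theorems 3.4 and 4.5. Of the two possible savings mentioned above, the first removes $n$ from the cut budget. The second does not occur in the worst case, since the error $n^{-1/2}k^{-2/p}$ persists as $m\to\infty$. Table 1 summarizes the results.

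| Report from each replication | Worst-case expected gap |
|---|---|
| SAA decision only, averaged (standard) | $O(n^{-1/2})$ |
| $k$ cuts approximating $f_i$ uniformly (from [3, 5, 7]) | $O((mn)^{-1/2}+k^{-2/p})$ |
| Best $k$ cuts, $m\ge\log n$ (Theorem 1.1) | $\Theta((mn)^{-1/2}+n^{-1/2}k^{-2/p})$ |
| Tight cuts, in the ranges of Theorem 5.1 | $\Omega(n^{-1/2})$ |

*Table 1: Reliability under a cut budget.*

The upper bound borrows the combination of affine normalization and polytope approximation used for geometric coresets [1]. It also uses a polar description of cuts, as in Benders cut selection [4].

The lower bound builds on indecomposability, studied for polytopes by Shephard [13] and for convex functions by Johansen [8]. Bakaev, Brunck and Yehudayoff [2] proved a quantitative version for simplices. Our count of slopes uses the volume argument behind Aleksandrov's maximum principle. An approximation lower bound alone would not suffice here, because the averaged model changes with the unknown distribution and only its minimizer has to be accurate.

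## 2 Background on Sample Complexity and Polytope Approximation

**Assumption 2.1.** The set $X$ is compact and convex, with nonempty interior and diameter at most $1$. Each $F(\cdot,\xi)$ is convex and $1$-Lipschitz on $\mathbb R^p$, and $F(x,\tilde\xi)$ is integrable. All $mn$ samples are i.i.d.

For diameter $D$ and Lipschitz constant $L$, gaps scale by $LD$. Our examples have $D=2$ and $L\le3$, which affects only constants.

**Lemma 2.1.** *Let $h_1,\dots,h_N$ be independent, integrable random $1$-Lipschitz functions on $\mathbb R^p$. Let $V$ be the oscillation of $\frac1N\sum_j(h_j-\mathbb Eh_j)$ on a fixed ball of radius $r$. Then $\mathbb E\exp(cNV^2/r^2)\le2$.*

This is Hoeffding's inequality for the increments, followed by the tail form of Dudley's inequality [14, Theorem 8.1.6].

**Lemma 2.2 ([5]).** *Every nonempty convex subset of the unit ball of $\mathbb R^{p+1}$ is within Hausdorff distance $Ck^{-2/p}$ of the convex hull of at most $k$ of its points.*

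We also use John's theorem [9]. For each convex body $S\subset\mathbb R^p$ there are a point $z$, its *John center*, and an ellipsoid $E=-E$ such that $z+E\subset S\subset z+pE$.

## 3 An Algorithm for Compromise Decisions with Few Cuts

### 3.1 The Replication Step

Fix a scale $\sigma>0$ and one replication, and write $\varphi=f_i$ and $\theta=\theta_i$. Let $z$ be the John center of $S=\{x\in X:\varphi(x)\le\theta+\sigma\}$. Define the *depth* of a cut and the *level* of a point by
$$d(\ell)=\theta+2\sigma-\ell(z)\ge\sigma,\qquad a(x)=\max\{1,(\varphi(x)-\theta)/\sigma\}.$$
Until the end of the proof of Theorem 3.4, we assume that $k$ exceeds a sufficiently large constant $k_0(p)$.

**Lemma 3.1.** *There is $\eta=Ck^{-2/p}$ such that every nonempty convex set $\mathcal C$ of cuts has a subset of at most $k/3$ cuts, called a net, with the following property. If $x\in X$, $\ell\in\mathcal C$ and $\ell(x)\ge\theta$, then some $\ell'$ in the net satisfies*
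$$\ell'(x)+a(x)\,\eta\,d(\ell')\ge\ell(x).$$

*Proof.* See Appendix A.1. ∎

The error of a net is proportional to depth, so it can be far larger than $\sigma$ where $\varphi$ is steep. To keep the decision out of such regions, we lower the net slightly and add a second family of cuts of one prescribed depth.

> **Algorithm 1 (Lowered cuts).** Set $M=18(p+1)$ and $\epsilon=11M\eta\sigma$.
>
> 1. Let $\mathcal A$ consist of a net of all cuts and one cut $\ell_0$ with $\min_X\ell_0=\theta$.
> 2. Let $\mathcal B$ be a net of the cuts of depth exactly $M\sigma$.
> 3. Report $g=\max\{\max_{\ell\in\mathcal A}\ell-\epsilon,\ \max_{\ell\in\mathcal B}\ell\}$ and a minimizer of $g$ on $X$.

The cut $\ell_0$ exists by the optimality conditions for $\varphi$. Lowering it shows that cuts of depth $M\sigma$ exist. The model has at most $2k/3+1\le k$ cuts.

**Lemma 3.2.** *Let $x\in X$ and $a=a(x)$. Then the following hold.*

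1. *$g(x)\ge\theta-\epsilon$.*
2. *Some $x'\in X$ satisfies $\|x'-x\|\le a\eta$ and $g(x)\ge\varphi(x')-Ca^2\eta\sigma$.*
3. *If $a\le10$ and a cut of $g$ active at $x$ has depth less than $M\sigma$, then $g(x)\ge\varphi(x)-C\eta\sigma$.*

*Proof.* Part 1 follows from $g\ge\ell_0-\epsilon$.

For Part 2, put $\beta=a\eta$. If $\beta>1/2$, take $x'=x$ and use Part 1 with $a\sigma\le2a^2\eta\sigma$. Otherwise take $x'=(1-\beta)x+\beta z$, whose level is at most $a$. Lemma 3.1, applied to a supporting cut at $x'$, gives $\ell\in\mathcal A$ with
$$\varphi(x')\le\ell(x')+\beta d(\ell)=(1-\beta)\ell(x)+\beta(\theta+2\sigma).$$
Since $\theta\le\varphi(x')$, we get $\ell(x)\ge\varphi(x')-4\beta\sigma$, which proves Part 2.

In Part 3, the active cut is $\ell-\epsilon$, where $\ell\in\mathcal A$, $d(\ell)<M\sigma$ and $\ell(x)\ge\theta$. Let $\ell^*$ support $\varphi$ at $x$, and suppose that $d(\ell^*)\ge M\sigma$. Then a convex combination of $\ell$ and $\ell^*$ has depth $M\sigma$ and value at least $\ell(x)$ at $x$. Lemma 3.1 gives a cut in $\mathcal B$ whose value at $x$ is at least $\ell(x)-10M\eta\sigma>g(x)$, a contradiction.

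Hence $d(\ell^*)<M\sigma$, and the point $x'$ of Part 2 satisfies
$$\varphi(x')\ge\ell^*(x')\ge\varphi(x)-\beta(M+8)\sigma.$$
Part 3 now follows from Part 2. ∎

### 3.2 The Aggregation Step

The next lemma is deterministic. It shows that at least half of the models are accurate at the compromise decision.

**Lemma 3.3.** *Suppose that all replications use Algorithm 1, that $\bar\delta\le\sigma/4$, and that $\rho\le\sigma/4$. Then $G\le9\sigma$, and $g_i(x^c)\ge f_i(x^c)-C\eta\sigma$ for at least $m/2$ indices $i$.*

*Proof.* We first show that few deep cuts can be active on the way to $x^c$, and then use this to locate $x^c$.

**(Step 1: Few active cuts are deep.)** For $x\in X$,
$$|(f_i(x)-\theta_i)-(f(x)-\theta^*)|\le\delta_i. \tag{2}$$
Call $i$ *typical* if $\delta_i\le\sigma$. At least $3m/4$ indices are typical.

Let $z^*$ be the John center of $S^*=\{x\in X:f(x)\le\theta^*+2\sigma\}$. For typical $i$, the center $z_i$ lies in $S^*$, and hence so does $w_i=z^*-(z_i-z^*)/p$. We have $z^*=(pw_i+z_i)/(p+1)$ and $f_i(w_i)\le\theta_i+3\sigma$. Therefore every cut of $f_i$ satisfies
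$$\ell(z^*)\le\theta_i+3\sigma-d(\ell)/(p+1). \tag{3}$$

The convex function $\Phi$ is nonincreasing along the segment from $z^*$ to $x^c$. Take a point $x$ of this segment with $f(x)\le\theta^*+9\sigma$. Let $\ell_i$ be a cut of $g_i$ that is active at $x$ and just before $x$ on the segment. If $x=z^*$, take any active cut. The one-sided derivative of $\Phi$ gives
$$\frac1m\sum_i[\ell_i(x)-\ell_i(z^*)]\le\rho.$$
For every $i$ we have $\ell_i(x)\ge\theta_i-\epsilon\ge\theta_i-\sigma$ and $\ell_i(z^*)\le\theta_i+2\sigma+\delta_i$.

Let $qm$ be the number of typical indices with $d(\ell_i)\ge M\sigma$. Using (3) for these indices gives $-4\sigma-\bar\delta+18q\sigma\le\rho$, so $q\le1/4$. By (2) and Lemma 3.2(3),
$$g_i(x)\ge f_i(x)-C\eta\sigma\quad\text{for at least } m/2\text{ typical indices.} \tag{4}$$

**(Step 2: Localization.)** If $G>9\sigma$, choose $x$ on the segment with $f(x)=\theta^*+9\sigma$. Then (2), (4) and Lemma 3.2(1) give
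$$\Phi(x)\ge\bar\theta+4\sigma-C\eta\sigma\ge\bar\theta+3\sigma>\bar\theta+2\sigma+\bar\delta+\rho/2\ge\Phi(z^*).$$
This contradicts monotonicity along the segment. So $G\le9\sigma$, and (4) applies at $x^c$. ∎

Taking $m=1$, $f=f_1$ and $\rho=0$ shows that Algorithm 1 meets the termination condition of [6, Condition 2] with tolerance $C\eta\sigma$.

**Theorem 3.4.** *Suppose that Assumption 2.1 holds. Let $\sigma=C_0n^{-1/2}(1+\sqrt{(\log n)/m})$, with $C_0=C_0(p)$ sufficiently large. For every $k\ge1$, some $k$-cut rule satisfies*
$$(\mathbb E[G^2])^{1/2}\le C\big((mn)^{-1/2}+\sigma k^{-2/p}\big).$$
*For $k\ge k_0$, one may use Algorithm 1 with any $\rho\in[0,(mn)^{-1/2}]$.*

*Proof.* We bound $G$ by local sampling errors and then bound their moments.

**(Step 1: A pathwise bound.)** Lemma 2.1 and independence give
$$\Pr\{\bar\delta>\sigma/4\}\le\Pr\Big\{\sum_i\delta_i^2>m\sigma^2/16\Big\}\le2^me^{-cmn\sigma^2}\le\frac1{mn}.$$
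Since $G\le1$, it suffices to work on the event $\bar\delta\le\sigma/4$.

On this event the level of $x^c$ in replication $i$ is at most $A_i=9+\delta_i/\sigma$. Lemmas 3.2 and 3.3 provide points $x_i'\in X$, at least half of them equal to $x^c$, with
$$\|x_i'-x^c\|\le A_i\eta,\qquad g_i(x^c)\ge f_i(x_i')-CA_i^2\eta\sigma.$$
In particular, $\frac1m\sum_if(x_i')\ge\theta^*+G/2$. For a true minimizer $x^*$ we also have $\bar g(x^c)\le\bar f(x^*)+\rho/2$.

Let $\mathcal N$ be a set of at most $C\eta^{-p}$ points whose $\eta$-balls cover $X$, and put $W_i(y)=\operatorname{osc}_{B(y,2A_i\eta)}R_i$. If $y\in\mathcal N$ is nearest to $x^c$, then $|R_i(x_i')-R_i(x^c)|\le W_i(y)$. Combining these inequalities gives
$$\frac G2\le\operatorname{osc}_X\bar R+\frac\rho2+\frac{C\eta\sigma}m\sum_iA_i^2+\max_{y\in\mathcal N}\bar W(y). \tag{5}$$

**(Step 2: Moments.)** By Lemma 2.1, the first three terms on the right have $L^2$ norm at most $C((mn)^{-1/2}+\eta\sigma)$. The same lemma gives $\Pr\{A_i\ge j\}\le2e^{-c(j-9)^2}$ for $j\ge9$. Splitting according to $j\le A_i<j+1$ and applying the Cauchy–Schwarz inequality, we obtain
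$$\|W_i(y)\|_{L^p}\le\sum_{j\ge9}\Pr\{A_i\ge j\}^{1/(2p)}\,\frac{C(j+1)\eta}{\sqrt n}\le\frac{C\eta}{\sqrt n}.$$
For fixed $y$ these variables are independent. The Marcinkiewicz–Zygmund inequality therefore gives $\|\bar W(y)-\mathbb E\bar W(y)\|_{L^p}\le C\eta/\sqrt{mn}$. Hence
$$\Big\|\max_{y\in\mathcal N}\bar W(y)\Big\|_{L^p}\le\frac{C\eta}{\sqrt n}+|\mathcal N|^{1/p}\frac{C\eta}{\sqrt{mn}}\le\frac{C\eta}{\sqrt n}+\frac C{\sqrt{mn}}.$$
Since $p\ge2$, substitution in (5) proves the claim for $k\ge k_0$.

For $k<k_0$, report an SAA minimizer and any one cut, and take $\rho=n$. Then $\|x^c-\bar x\|\le2/n$ and $G\le\bar\delta+2/n$, which suffices. ∎

The theorem also bounds $\operatorname{Var}[G]$. The distance from $x^c$ to the $t$-optimal set is at most $G/t$, so both bounds transfer to the pessimistic distance used in [6].

## 4 Lower Bound on the Number of Cuts

From now on $X=B(0,1)$. We construct a polyhedral cost with many rigid features. We then show that a reliable rule must reproduce all of them, and that an average of $k$-cut models cannot do so.

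### 4.1 A Family of Distributions

Fix $0<r\le1/(4p)$ and put $\tau=r/\sqrt n$. For $\|u\|\le1$, let $P_u$ have density $1+p\tau\langle u,\xi\rangle$ with respect to the uniform distribution on the unit sphere. Its mean is $\tau u$. Let $\mu_i$ be the sample mean in replication $i$.

Since $\chi^2(P_u\|P_v)\le2p\tau^2\|u-v\|^2$, Pinsker's inequality bounds the total variation distance between the laws of $j$ replications:
$$\mathrm{TV}(P_u^{jn},P_v^{jn})\le r\sqrt{pj}\,\|u-v\|. \tag{6}$$
For one replication, the inequality $1+t\le e^t$ and Lemma 2.1 give
$$\frac{dP_u^n}{dP_0^n}\le L_i:=\exp(pr\sqrt n\,\|\mu_i\|),\qquad \mathbb E_0L_i\le C. \tag{7}$$

We record the classical sampling bound (see [10]) for a particular cost.

**Proposition 4.1.** *For $F_0(x,\xi)=(2\|x\|-1)_+-\langle\xi,x\rangle$, every decision based on $mn$ samples has $\sup_u\mathbb E_uG\ge\tau/(4\sqrt m)$.*

*Proof.* Here $\theta^*=-\tau\|u\|/2$, so the gaps of any point under $u$ and $-u$ sum to at least $\tau\|u\|$. For $\|u\|=m^{-1/2}$, the two sample laws are within total variation $1/2$ by (6). The two expected gaps thus sum to at least $\tau/(2\sqrt m)$. ∎

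### 4.2 A Rigid Convex Function

Let $T$ be a regular simplex centered at $0$, with unit vertices $v_0,\dots,v_p$, and set
$$\phi(y)=\max\{0,\ \max_j(-p\langle v_j,y\rangle-1)\}.$$
The simplex $2T$ is divided into the *cells* $T$ and $Q_j=\operatorname{conv}\{v_l,2v_l:l\ne j\}$. The function $\phi$ is affine on each cell, vanishes on $T$, and equals $1$ on $\partial(2T)$.

**Lemma 4.2.** *There is a finite linear combination $\Lambda$ of point evaluations in $2T$ with the following properties.*

1. *$\Lambda$ vanishes on affine functions, $\Lambda(\phi)=1$, and $\Lambda(\|\cdot\|^2)\le0$.*
2. *If $\gamma$ is convex on $\mathbb R^p$ and $\ell$ supports it at $0$, then $\gamma-\ell\ge\Lambda(\gamma)$ on $\partial(2T)$.*

*Proof.* For a cell $Q$, let $J_Q(\gamma)$ be the mean of $\gamma$ over the vertices of $Q$, minus its value at the mean of those vertices. The functional $J=\sum_QJ_Q$ is linear and nonnegative on convex functions. It vanishes on $\phi$ and on affine functions.

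Let $\ell_Q$ support $\gamma$ at the vertex mean of $Q$, with $\ell_T=\ell$. A cell has at most $2p$ vertices, so $0\le\gamma-\ell_Q\le2pJ(\gamma)$ on $Q$. Thus the functions $\ell_Q$ agree at shared vertices up to $2pJ(\gamma)$.

Consider a family of affine functions, one per cell, that agree exactly at shared vertices. After the function on $T$ is subtracted, the function on $Q_j$ vanishes at all $v_l$ with $l\ne j$. It therefore equals $w_j\phi$ on $Q_j$ for some scalar $w_j$. Because $p\ge2$, any two cells $Q_j,Q_{j'}$ share a vertex $2v_l$, so $w_j=w_{j'}$. Hence the family is an affine function plus a multiple of $\phi$.

This identifies the kernel of the linear map that sends a family to its disagreements. In finite dimension, the distance to the kernel is at most a constant times the norm of the image. So $\gamma$ is within $CJ(\gamma)$ of an affine function plus $w\phi$ on $2T$. That affine function is within $CJ(\gamma)$ of $\ell$ on $T$, and hence on $2T$. Consequently
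$$|\gamma-\ell-w\phi|\le CJ(\gamma)\quad\text{on }2T.$$

Let $\kappa(\gamma)=\frac1{p+1}\sum_l\gamma(2v_l)-\gamma(0)$. It vanishes on affine functions and $\kappa(\phi)=1$, so $|\kappa(\gamma)-w|\le CJ(\gamma)$. Take $\Lambda=\kappa-C_1J$ with $C_1$ large. Since $J(\|\cdot\|^2)>0$, both parts follow. ∎

For $h>0$, define the rescaled functional $\Lambda_z(\gamma)=h^{-2}\Lambda(\gamma(z+h\,\cdot))$.

**Lemma 4.3.** *Suppose that the simplices $z+2hT$, $z\in\mathcal Z$, are disjoint. If $\gamma$ is a maximum of at most $k$ affine functions with slopes in $B(0,2)$, then*
$$\sum_{z\in\mathcal Z}\Lambda_z(\gamma)_+\le4k^{1-1/p}/h.$$

*Proof.* Suppose that $\lambda_z=\Lambda_z(\gamma)>0$, and let $\ell_z$ be a piece active at $z$. Lemma 4.2 gives $\gamma-\ell_z\ge h^2\lambda_z$ on the boundary of $z+2hT$.

If $\|s-\nabla\ell_z\|<h\lambda_z/2$, then $\gamma-\langle s,\cdot\rangle$ is larger on that boundary than at $z$. It therefore attains its global minimum, and does so only inside $z+2hT$.

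These open balls of slopes $s$ are thus disjoint for different $z$, and they lie in $B(0,2)$. Comparing volumes gives $\sum(h\lambda_z/2)^p\le2^p$. There are at most $k$ balls, since their centers are slopes of pieces. Hölder's inequality completes the proof. ∎

The next lemma turns accurate decisions into accurate function values. Put $b=2p+4$ and $U=B(0,4b)$. An *$\alpha$-minimizer* is a point whose value is within $\alpha$ of the minimum.

**Lemma 4.4.** *Let $H,H_0$ be finite convex functions on $\mathbb R^p$, with $|H_0(y)-\|y\|^2/2|\le b^2/2$ on $U$. Let $\alpha>0$ be sufficiently small in terms of $p$. Suppose that, for each $\|t\|\le2b$, the functions $H-\langle t,\cdot\rangle$ and $H_0-\langle t,\cdot\rangle$ have a common $\alpha$-minimizer on $U$. Then $\operatorname{osc}_{2T}(H-H_0)\le C\sqrt\alpha$.*

*Proof.* See Appendix A.2. ∎

### 4.3 The Hard Program

Let $h\le1/(16b)$, and let $\mathcal Z$ be a maximal $bh$-separated subset of $X$. Define the $2$-Lipschitz polyhedral convex function
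$$\psi(x)=\max_{z\in\mathcal Z}\Big\{\langle z,x\rangle-\tfrac12\|z\|^2+h^2\phi\big(\tfrac{x-z}h\big)\Big\}.$$
With $\chi(y)=\phi(y)-\|y\|^2/2$, we have $\psi(x)=\|x\|^2/2+h^2\max_z\chi((x-z)/h)$. The bound $0\le\phi(y)\le p\|y\|$ and the maximality of $\mathcal Z$ give
$$|\psi(x)-\tfrac12\|x\|^2|\le\tfrac12b^2h^2\quad\text{on }X. \tag{8}$$
Moreover, $\chi(y)\ge-2$ for $\|y\|\le2$, while $\chi(y)<-2$ for $\|y\|\ge b-2$. Hence, for $z\in\mathcal Z$,
$$\psi_z(y):=h^{-2}\big[\psi(z+hy)-\tfrac12\|z\|^2-h\langle z,y\rangle\big]\quad\text{equals }\phi(y)\text{ on }2T. \tag{9}$$

**Theorem 4.5.** *For all $n,m,k$, there is a convex $3$-Lipschitz cost $F$ for which every $k$-cut rule satisfies*
$$\sup_u\mathbb E_uG\ge c\,n^{-1/2}(m^{-1/2}+k^{-2/p}).$$

*Proof.* Set $h=c_1k^{-1/p}$. We will take $r$ and $c_1$ small in terms of $p$; the constants $C$ below do not depend on them. If $m^{-1/2}>r^2h^2$, Proposition 4.1 proves the theorem. Otherwise let
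$$F(x,\xi)=\tau\psi(x)-\langle\xi,x\rangle,\qquad\text{so that}\qquad f=\tau(\psi-\langle u,\cdot\rangle).$$
It suffices to refute the assumption that $\mathbb E_uG\le\tau rh^2$ for all $\|u\|\le1/2$. Step 1 bounds the penalty, Step 2 finds the features of $\psi$ in the expected model, and Step 3 counts them.

**(Step 1: The penalty is bounded.)** An affine minorant of $\psi$ on $\mathbb R^p$ has slope in $B(0,2)$. Thus $g_i=\tau\gamma_i-\langle\mu_i,\cdot\rangle$ up to a constant, where $\gamma_i$ is as in Lemma 4.3 and $\gamma_i(0)=0$. With $\varrho=\rho/\tau$, the decision $x^c$ minimizes
$$\Psi(x)=\bar\gamma(x)+\tfrac\varrho2\|x\|^2-\langle\varrho\bar x+\bar\mu/\tau,\,x\rangle.$$
The variance of $\bar\mu$ and (8) give, respectively,
$$\mathbb E_u\|\bar\mu/\tau-u\|\le\frac1{r\sqrt m}\le rh^2,\qquad G/\tau\ge\tfrac12\|x^c-u\|^2-b^2h^2. \tag{10}$$
In particular, $\mathbb E_u\|x^c-u\|\le2bh$.

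Comparing $x^c$ with $\bar x$ gives $\varrho\|x^c-\bar x\|\le4+2\|\bar\mu\|/\tau$, whose expectation is at most $6$. If $\varrho>0$, it follows that $\|\mathbb E_u\bar x-u\|\le2bh+6/\varrho$. Use this at two opposite vectors $u$ of norm $1/2$, and apply (6) to each $\hat x_i$ separately. We obtain
$$1\le2r\sqrt p+4bh+12/\varrho.$$
For small $r$, this forces $\varrho\le24$.

**(Step 2: The expected model contains the features.)** Let $\Psi_u=\mathbb E_u\Psi$. Lemma 2.1 and (10) give
$$\mathbb E_u\big[G/\tau+\operatorname{osc}_X(\Psi-\Psi_u)\big]\le Crh^2.$$
Some outcome satisfies the same bound. Its decision $x_u$ is a common $Crh^2$-minimizer of $\Psi_u$ and $\psi-\langle u,\cdot\rangle$ on $X$. For small $r$, (10) gives $\|x_u-u\|\le2bh$.

Fix $z\in\mathcal Z$ with $\|z\|\le1/4$, and let $u=z+ht$ with $\|t\|\le2b$. Applying (6) to each replication separately shows that
$$\Psi_u-\Psi_z+\langle u-z,\cdot\rangle=(\mathbb E_u-\mathbb E_z)\big[\bar\gamma-\varrho\langle\bar x,\cdot\rangle\big]$$
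is $Crh$-Lipschitz. Its oscillation on $z+hU\subset X$ is therefore at most $Crh^2$.

Set $H(y)=h^{-2}\Psi_z(z+hy)$. The point $(x_u-z)/h\in U$ is then a common $Cr$-minimizer of $H-\langle t,\cdot\rangle$ and $\psi_z-\langle t,\cdot\rangle$ on $U$. By (8), Lemma 4.4 applies with $H_0=\psi_z$. Together with (9), it gives $\Lambda(H)\ge1-C\sqrt r\ge1/2$.

The quadratic term of $\Psi_z$ contributes a nonpositive amount to $\Lambda(H)$, and its affine terms contribute nothing. Hence (7) gives
$$\frac12\le\frac1m\sum_i\mathbb E_z\Lambda_z(\gamma_i)\le\frac1m\sum_i\mathbb E_0\big[L_i\,\Lambda_z(\gamma_i)_+\big]. \tag{11}$$

**(Step 3: Counting.)** The $bh$-balls about the points of $\mathcal Z\cap B(0,1/4)$ cover $B(0,1/8)$, so there are at least $(8bh)^{-p}$ such points. Sum (11) over them and apply Lemma 4.3 inside the expectation:
$$\tfrac12(8bh)^{-p}\le Ck^{1-1/p}/h.$$
This says that $c_1^{-(p-1)}\le C$, which is false for small $c_1$. ∎

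**Remark.** The obstruction lies in the averaging of models. In the hard program, the $p$ coordinates of $\mu_i$ determine all of $f_i$, so the replications have very little information to transmit.

The restriction $p\ge2$ is also needed. On an interval, $f_i$ equals $\mathbb E_t\max\{s_-(x-t),s_+(x-t)\}$ up to a constant, where $s_\pm$ are its extreme slopes and $t$ is drawn from its normalized second derivative. After a common downward shift, the two pieces are cuts. With $k=2$ and $\rho=0$, Lemma 2.1 then gives $\mathbb EG\le C/\sqrt m$, which vanishes as $m$ grows.

## 5 Compromise Decisions with Tight Cuts

Algorithm 1 lowers its cuts. We now show what can happen without this step, using the cost $F_0$ of Proposition 4.1. A cut is *tight* at a point if it equals $f_i$ there.

**Condition 1 (Tight rule).** Each $\hat x_i$ minimizes $f_i$ on $X$. Every cut of $g_i$ is tight somewhere, and one of them is tight at the origin.

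This describes an exact cutting-plane method that starts at the center of $X$ and keeps its first cut. We also allow *cross-evaluation*, in which each replication afterwards adds a cut that is tight at each $\hat x_j$. This is the augmentation of [6, Section 4] with the recommended value $\epsilon_2=0$.

**Theorem 5.1.** *Let $F=F_0$. Every $k$-cut rule satisfying Condition 1, with any $\rho\ge0$, has worst-case expected gap at least $c/\sqrt n$ in each of the following cases.*

1. *$mk\le cn^{(p-1)/4}$, with or without cross-evaluation.*
2. *$p\ge4$, $k\le cn^{(p-3)/4}$ and $m$ is arbitrary, without cross-evaluation.*

*Proof.* We show that the cuts exert almost no force at a good decision. The penalty alone would then have to balance two different mean costs.

Fix $r=1/(100p)$. If the claim fails, there is a sequence of rules with $\sup_u\mathbb E_uG/\tau\to0$, along which $mk\tau^{(p-1)/2}\to0$ in Case 1, or $k\tau^{(p-3)/2}\to0$ in Case 2. Then $\tau\to0$, and Proposition 4.1 gives $m\to\infty$.

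Fix $s\in\{1/2,1\}$ and draw $u=se$, with $e$ uniform on the sphere. The assertions below about random quantities hold with probability tending to one.

**(Step 1: Optimality conditions.)** We have $\bar\mu/\tau=se+o(1)$. Since $\hat x_i=\mu_i/(2\|\mu_i\|)$ has mean zero under $P_0$, (6) gives $\|\bar x\|\le0.01+o(1)$. The formula
$$G=(2\|x^c\|-1)_++\tau s\big(\tfrac12-\langle e,x^c\rangle\big)=o(\tau)$$
shows that $\|x^c\|\le1/2+o(\tau)$ and $x^c=e/2+o(1)$.

Each function $g_i+\langle\mu_i,\cdot\rangle$ is a maximum of $0$ and of functions $\lambda(2\langle\nu,\cdot\rangle-1)$, with $0<\lambda\le1$ and unit *normals* $\nu$. Say that replication $i$ *owns* the normals of its original model and the vector $2\hat x_i$. It owns at most $k$ normals. Every normal added by cross-evaluation is owned by some replication.

Since $x^c$ is interior to $X$, optimality gives
$$y:=\bar\mu+\rho\bar x=\rho x^c+\bar w. \tag{12}$$
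Here $\|w_i\|\le2$, and $w_i$ is a nonnegative combination of normals of $g_i$ satisfying $2\langle\nu,x^c\rangle\ge1$. Every such normal is within $\sqrt\tau$ of $x^c/\|x^c\|$.

It follows that $\langle e,\bar w\rangle\ge0$, so (12) gives $\rho\le3\tau$ and then $\|y\|\ge\tau/3$. Equation (12) also places $y/\|y\|$ within $\sqrt\tau$ of $x^c/\|x^c\|$. Thus every contributing normal is within $2\sqrt\tau$ of $y/\|y\|$. Let $K$ be the number of replications that own a normal this close to $y/\|y\|$.

**(Step 2: $K$ is small.)** Write $my=\sum_iy_i$, where $y_i=\mu_i+\rho\hat x_i$. Since $\mathbb E\|y_i\|^2\le C\tau^2$, the event
$$\mathcal E=\{\max_i\|y_i\|\le\|my\|/3\}$$
has probability tending to one. On $\mathcal E$, the vector $Y_i=\sum_{j\ne i}y_j$ satisfies $\|Y_i\|\ge2\|y_i\|$.

Change the law of replication $i$ to $P_0^n$, at the cost of the factor $L_i$ in (7). After averaging over $e$, the vector $Y_i$ is rotation invariant and independent of that replication. Condition on replication $i$ and on a value $\|Y_i\|\ge2\|y_i\|$. The map from the direction of $Y_i$ to that of $Y_i+y_i$ is bi-Lipschitz with absolute constants. So $y/\|y\|$ falls in a given cap of radius $2\sqrt\tau$ with probability at most $C\tau^{(p-1)/2}$. Summing over owned normals gives
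$$\mathbb E[K\mathbf 1_{\mathcal E}]\le Cmk\tau^{(p-1)/2}.$$

**(Step 3: No penalty works.)** In Case 1 we obtain $K=0$, and hence $\bar w=0$. In Case 2 we obtain $\|\bar w\|\le2K/m=o(\tau)$. In both cases (12) yields
$$s+o(1)=(\rho/\tau)\,\langle e,x^c-\bar x\rangle,\qquad 0.48\le\langle e,x^c-\bar x\rangle\le0.52.$$
The choice $s=1/2$ forces $\rho/\tau\le1.1$ eventually, while $s=1$ forces $\rho/\tau\ge1.9$. Since $\rho$ does not depend on $s$, this is a contradiction. ∎

For example, let $m=k$ grow as a sufficiently small power of $n$. On this program, tight rules keep the error order $n^{-1/2}$ of a single replication, even with cross-evaluation. Algorithm 1 improves on that order by a power of $n$.

## 6 Conclusion

For $m\ge\log n$, a compromise decision can match the worst-case accuracy of pooled SAA exactly when each replication may report at least order $m^{p/4}$ cuts. Equivalently, replications beyond order $k^{4/p}$ bring no further improvement in the order of the gap. The rate is attained with a small penalty and slightly lowered cuts.

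Several questions remain open. The bounds of Theorem 1.1 differ by a factor of at most order $\sqrt{\log n}$ when both $m<\log n$ and $k<(\log n)^{p/4}$. Algorithm 1 controls the size of the report, but we have not bounded the work needed to compute it or tracked the dependence on $p$. Finally, Theorem 4.5 concerns globally valid cuts that the replications choose independently. It does not cover minorants valid only on $X$, or a second round of cuts, which we have treated only for tight rules.

## Appendix A: Some Proofs

### A.1 Proof of Lemma 3.1

Choose coordinates in which $B(z,1)\subset S\subset B(z,p)$. Every cut is at most $\theta+\sigma$ on $B(z,1)$, so $\|\nabla\ell\|\le d(\ell)$. The perspective map $\pi(\ell)=(\nabla\ell,\sigma)/d(\ell)$ therefore sends $\mathcal C$ to a convex subset of the ball of radius $\sqrt2$ in $\mathbb R^{p+1}$. Apply Lemma 2.2 with $\lfloor k/3\rfloor$ points, and let the net consist of the corresponding cuts.

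Given $x$ and $\ell$, put $w=(x-z,\,(\theta+2\sigma-\ell(x))/\sigma)$. If $x_0$ minimizes $\varphi$ on $X$, then $x_0+(x-x_0)/a(x)\in S$. Hence $\|x-z\|\le3p\,a(x)$. Since $\theta\le\ell(x)\le\varphi(x)$, we get $\|w\|\le(3p+2)a(x)$.

For every cut $\ell'$,
$$\langle\pi(\ell'),w\rangle=1+\frac{\ell'(x)-\ell(x)}{d(\ell')}.$$
This equals $1$ at $\ell'=\ell$. It is therefore at least $1-Ck^{-2/p}a(x)$ at some member of the net. ∎

### A.2 Proof of Lemma 4.4

Let $H^*(t)=\max_{y\in U}\{\langle t,y\rangle-H(y)\}$, and define $H_0^*$ in the same way. Both are $4b$-Lipschitz. If $y$ is a common $\alpha$-minimizer at $t$, then for every $s$,
$$H^*(t+s)-H^*(t)\ge\langle s,y\rangle-\alpha\ge H_0^*(t)-H_0^*(t-s)-2\alpha.$$
Given $\|t\|\le2b$, put $s=t/N$ and sum this inequality over the points $0,s,\dots,(N-1)s$. We obtain
$$H^*(t)-H^*(0)\ge H_0^*(t)-H_0^*(0)-16b^2/N-2N\alpha.$$
The same holds with $H$ and $H_0$ exchanged. Take $N=\lceil\alpha^{-1/2}\rceil$. After adding a constant to $H$, we have $|H^*-H_0^*|\le C\sqrt\alpha\le1$ on $B(0,2b)$.

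On that ball, both conjugates are within $b^2/2+1$ of $\|t\|^2/2$. Fix $\|y\|\le2$. Since $b^2>4b+2$, the concave function $t\mapsto\langle t,y\rangle-H^*(t)$ is smaller on the sphere $\|t\|=2b$ than at $0$. Its global maximum, which is $H(y)$, is therefore attained in $B(0,2b)$. The same is true for $H_0$, so $|H(y)-H_0(y)|\le C\sqrt\alpha$. ∎
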